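# On Cooperative Attitude Estimation Using Matrix Fisher Distributions with Global Optimality on Networks of Small Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast attitude filters with the matrix Fisher distribution (MFD) take their mean from Wahba's problem and their uncertainty from a linearized model. This paper studies when that construction remains tractable and optimal for $n$ attitudes coupled by gyro increments, relative measurements and absolute measurements on an arbitrary connected graph. The noises are assumed independent and isotropic. Let $r$ be the largest effective resistance of the graph, which is the largest per-axis error variance predicted by the linearized model. We prove that the semidefinite relaxation of the network Wahba problem is exact with high probability if $r\log^2(2n)$ is below an absolute constant for matrix Fisher noise, or if $r\log(2n)$ is for Gaussian noise. The latter order is sharp over all graphs. No spectral gap is needed, so on square and cubic grids the admissible noise improves from an inverse power of $n$ to an inverse power of $\log n$. Moreover, consider a node with predicted variance $r_k$. If $\sqrt r\log(2n+1/r_k)\to0$, its estimate attains the Bayes risk up to a factor $1+o(1)$, and its exact posterior approaches, in total variation, the MFD with the linearized concentration. A fixed-lag cooperative filter inherits these guarantees.

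## I. Introduction

Attitudes often have to be estimated jointly. Gyroscopes link the attitudes of a vehicle at successive instants, relative sensors link the members of a formation, and image matching links the cameras of a map. In each case the unknowns are the nodes of a graph, and each edge carries a noisy relative rotation. Such graphs can be large and poorly connected, and the likelihood is nonconvex. It is therefore important to know when the globally best estimate can be computed and whether its linearized covariance can be trusted.

For a single body, the multiplicative and invariant extended Kalman filters [1], [2] linearize about the current estimate. Filters with exponential densities on $SO(3)$ [3], [4] avoid this at a higher cost. Wang, Gui and Zhong [5] combined the two approaches. Their filter finds the mean of a matrix Fisher distribution (MFD) by solving Wahba's problem [6] globally, and it propagates the concentration by a linear Riccati recursion. They proved stability with noise-free measurements, and their simulations suggest that the linearization costs almost no accuracy. Conjugate distributions for extended poses were developed in [7].

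On a network, the singular value decomposition that solves Wahba's problem is replaced by a semidefinite relaxation [8], [9]. Experiments show this relaxation to be exact under substantial noise on large sparse graphs [9], [10], but the theory explains much less. The guarantees for general graphs require the noise to be small compared with the algebraic connectivity $\lambda_2$ [10], [11], which is of order $1/n$ on a square grid. Near-optimal noise levels are known for the complete graph, where the bound of [12] was improved by leave-one-out arguments in [13], [14].

There is a similar gap for accuracy. In the linear problem, the optimal error variance is an effective resistance [15]. The same quantity is a Cramér–Rao lower bound for rotations [16], and the optimal average risk is attained on Erdős–Rényi graphs [17]. Estimators correlated with the truth exist on lattices of dimension at least three [18], [19], and time-varying angles have been studied under smoothness constraints [20]. To our knowledge, no previous result derives exactness or efficiency on a general graph from the accuracy of the linearized model alone.

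In this paper we prove both for independent isotropic noise. The only condition on the graph is that the linearized model predicts small errors, with a logarithmic margin. The contributions are organized as follows.

Section III identifies the mechanism. Because the MFD log-likelihood is linear in the relative rotations, the residuals at a critical point form a conserved flow. This lets us bound the sensitivity of the optimality certificate by the resistance, without using $\lambda_2$.

Section IV turns the sensitivity bound into two results.

- The relaxation is exact with high probability when $r\log^2(2n)$ is small, or $r\log(2n)$ for Gaussian noise (Theorem 4.1). Individual edges may be arbitrarily noisy.
- Under a slightly stronger condition, the error at a node equals that of the linearized estimator up to a small relative remainder (Theorem 4.2).

Section V compares the estimate with the exact Bayesian posterior and gives a cooperative filter. This filter divides the work as in [5], but it solves a convex program over a time window and is not in closed form. Anisotropic noise, single-vector measurements and gyro bias are not covered, and the constants are not optimized. Section VI concludes the paper.

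## II. Preliminaries

### A. Notations and Some Facts

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The symmetric and skew parts of $A$ are $\operatorname{sym}A$ and $\operatorname{skew}A$. Further, $[A,B]=AB-BA$, $\{A,B\}=AB+BA$, $a^\wedge b=a\times b$, and $\vee$ inverts $\wedge$. The entrywise product is $\circ$. By Schur's theorem, $A\preceq B$ and $P\succeq0$ imply $A\circ P\preceq B\circ P$. The letters $C,c$ denote positive absolute constants that may change between lines.

Consider a connected graph on the nodes $0,\dots,n$, with oriented edges $e=(i,j)$ and weights $w_e>0$. In an expression indexed by $e$, the letters $i,j$ denote its endpoints. For a function $u$ on the nodes, put $\nabla_eu=u_j-u_i$ and $\bar u_e=(u_i+u_j)/2$. Scalar functions satisfy

$$\nabla(gh)=\bar g\nabla h+\bar h\nabla g,\qquad \overline{gh}=\bar g\bar h+\tfrac14\nabla g\nabla h.\tag{1}$$

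Let $\mathcal H$ be the space of real functions vanishing at node $0$, with inner product $\langle g,h\rangle_w=\sum_ew_e\nabla_eg\nabla_eh$. The same notation is used for vector- and matrix-valued functions. Fix an orthonormal basis $(h^\alpha)$ of $\mathcal H$. The Green function and the effective resistance are

$$G_{kl}=\sum_\alpha h^\alpha_kh^\alpha_l,\qquad r(k,l)=\sum_\alpha(h_k^\alpha-h_l^\alpha)^2 .$$

Set $r_k=r(0,k)=G_{kk}$ and $r=\max_{k,l}r(k,l)$. Then

$$\langle G_{k\cdot},h\rangle_w=h_k,\qquad |u_k-u_l|\le\sqrt{r(k,l)}\,\|u\|_w.\tag{2}$$

Let $\mathcal A$ be a linear map from a Euclidean space to square matrices, and let $A_s$ be the images of an orthonormal basis. Define

$$v(\mathcal A)^2=\max\Big\{\Big\|\sum_sA_s^TA_s\Big\|,\ \Big\|\sum_sA_sA_s^T\Big\|\Big\}.$$

This is a norm independent of the basis. It satisfies $\|\mathcal A\zeta\|\le v(\mathcal A)|\zeta|$, and $v(\mathcal AB)\le v(\mathcal A)\|B\|$ for every linear map $B$ into the domain of $\mathcal A$.

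Call a random point $\xi$ *regular* if it has a smooth positive density on a finite product of Euclidean spaces and rescaled copies of $SO(3)$, and satisfies the Poincaré inequality

$$\operatorname{Var}g(\xi)\le \mathbb E|\operatorname{grad}g(\xi)|^2\tag{3}$$

for Lipschitz $g$. Standard Gaussian vectors are regular, and so are tuples of independent regular points. We use the following known concentration bounds.

**Lemma 2.1.** Let $F$ be a Lipschitz function with values in $p\times p$ matrices and $v(DF)\le v_0$ almost everywhere. Then

$$\mathbb P\big(\|F(\xi)-\mathbb EF(\xi)\|\ge x\big)\le Cp\exp\big(-c(x/v_0)^\gamma\big),$$

with $\gamma=1$ if $\xi$ is regular, and $\gamma=2$ if $\xi$ is standard Gaussian.

After symmetric dilation of $F$, the first case is the subexponential inequality of [22]. The second is the Maurey–Pisier inequality [23], applied to the trace exponential, followed by the bound for matrix Gaussian series in [24].

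### B. Distributions on SO(3)

The MFD $\mathcal M(F)$ has density proportional to $\exp\langle F,R\rangle$ with respect to the Haar measure. Distance on $SO(3)$ is the rotation angle, and derivatives are taken along $\exp(ta^\wedge)R$. Fix $\hat R$, let $\psi$ be the angle of $R\hat R^T$, and put $\phi(R)=\operatorname{skew}(R\hat R^T)^\vee$. Direct differentiation gives

$$\operatorname{grad}\operatorname{tr}(R\hat R^T)=-2\phi,\qquad \operatorname{div}\phi=\operatorname{tr}(R\hat R^T)=1+2\cos\psi,\qquad|\phi|=\sin\psi.\tag{4}$$

**Lemma 2.2.** For every $\kappa\ge0$ and $\hat R\in SO(3)$, the distribution $\mathcal M(\kappa\hat R)$ satisfies $\operatorname{Var}g\le C(1+\kappa)^{-1}\mathbb E|\operatorname{grad}g|^2$.

*Proof.* See Appendix A. ∎

### C. System Models

Node $k$ carries an unknown attitude $R_k\in SO(3)$, and $R_0=I_3$ is the reference frame. Any node may serve as the reference, so all results also apply to relative attitudes. Each edge provides a weighted measurement

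$$Y_e=R_i^T(w_eI_3+N_e)R_j.\tag{5}$$

**Assumption 2.1.** The matrices $N_e$ have zero mean and are independent of each other and of the attitudes. For every $O\in SO(3)$, $ON_eO^T$ has the same law as $N_e$. Moreover, $N_e$ is a $K\sqrt{w_e}$-Lipschitz function, in the Frobenius norm, of a regular point $\xi_e$, where $K\ge1$. We put $\gamma=2$ if all $\xi_e$ are standard Gaussian, and $\gamma=1$ otherwise.

**Proposition 2.1.** The following models satisfy Assumption 2.1 with an absolute constant $K$.

(a) *Matrix Fisher noise:* $Y_e=2\kappa_eR_i^TD_eR_j$, with $D_e\sim\mathcal M(\kappa_eI_3)$, any $\kappa_e>0$, and $w_e=\frac23\kappa_e\mathbb E\operatorname{tr}D_e$.

(b) *Gaussian noise on three orthonormal vectors:* $Y_e=w_eR_i^TR_j+\sqrt{2w_e}\,\Xi_e$, with any $w_e>0$, where $\Xi_e$ has independent standard normal entries.

(c) *Concentrated Gaussian noise:* $Y_e=\sigma_e^{-2}R_i^T\exp(\sigma_e\xi_e^\wedge)R_j$, with $\xi_e\sim\mathcal N(0,I_3)$ and $\sigma_e\le1/2$.

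In (a) and (b), the likelihood is proportional to $\exp\frac12\langle Y_e,R_i^TR_j\rangle$, and

$$\operatorname{Cov}\big((\operatorname{skew}N_e)^\vee\big)=w_eI_3.\tag{6}$$

*Proof.* Conjugation invariance is clear, and it makes the mean of $R_iY_eR_j^T$ a multiple $w_eI_3$ of the identity. In (a), $\mathbb E\operatorname{tr}D_e$ increases with $\kappa_e$, vanishes at zero, and has derivative one there. Hence $w_e\ge c\kappa_e^2/(1+\kappa_e)$. Rescaling the metric according to Lemma 2.2 makes $D_e$ regular, and the squared Lipschitz constant of $N_e$ is then at most $C\kappa_e^2/(1+\kappa_e)$. In (b), $K=\sqrt2$. In (c), $w_e\ge(1-\sigma_e^2)/\sigma_e^2$ and the Lipschitz constant is $\sqrt2/\sigma_e$.

The likelihoods follow from the densities, and (6) is immediate in (b). In (a), integration by parts with (4) gives $2\kappa_e\mathbb E|(\operatorname{skew}D_e)^\vee|^2=\mathbb E\operatorname{tr}D_e$, which is (6) by isotropy. ∎

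The *network Wahba problem* is

$$\max\ \sum_e\langle Y_e,\hat R_i^T\hat R_j\rangle,\qquad \hat R_k\in SO(3),\quad\hat R_0=I_3.\tag{7}$$

For models (a) and (b), it gives the maximum likelihood estimate. Its standard relaxation, over symmetric matrices with $3\times3$ blocks, is

$$\max\ \sum_e\langle Y_e,\mathbf X_{ij}\rangle,\qquad \mathbf X\succeq0,\quad\mathbf X_{kk}=I_3.\tag{8}$$

We call the relaxation *exact* if (8) has a unique solution and this solution has the form $\mathbf X_{kl}=\hat R_k^T\hat R_l$ with all $\hat R_k\in SO(3)$. Then $\hat R_k=\mathbf X_{0k}$ is the unique solution of (7).

Parallel edges can be merged by orienting them alike and adding their measurements and weights. This preserves (7), the resistances and Assumption 2.1. In Sections III and IV we may therefore assume at most $n^2$ edges.

## III. Mechanism Behind the Global Optimality

In this section, the noise $N=(N_e)$ is deterministic.

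### A. Conserved residuals

Describe a candidate estimate by its right-invariant errors $X_k=\hat R_kR_k^T$, with $X_0=I_3$. Define

$$\tilde N_e=X_iN_eX_j^T,\qquad Z_e=\hat R_iY_e\hat R_j^T=w_eX_iX_j^T+\tilde N_e,$$

and write $H_e=\operatorname{sym}Z_e$ and $J_e=\operatorname{skew}Z_e$. The objective in (7) equals $\sum_e\operatorname{tr}Z_e$. Its derivative along $\exp(t\theta_k)X_k$, for skew $\theta_k$, is $\sum_e\langle\nabla_e\theta,J_e\rangle$. Hence $X$ is critical if and only if $J$ is a conserved flow:

$$\sum_eJ_e\nabla_eh=0\quad\text{for every real function }h.\tag{9}$$

For $\mathbb R^3$-valued functions $u,z$, define

$$\mathcal J(u,z)=\sum_e(\nabla_eu)^TJ_e\bar z_e,\qquad S(u,z)=\sum_e(\nabla_eu)^TH_e\nabla_ez+2\mathcal J(u,z).$$

These forms are also regarded as operators on $\mathcal H^3$. The form $S$ is the usual dual certificate [10], [12], written in error coordinates.

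**Proposition 3.1.** At a critical point, $\mathcal J$ and $S$ are symmetric. If $S$ is positive definite on $\mathcal H^3$, the relaxation is exact and its solution is given by $X$.

*Proof.* Apply (9) to products of components of $u$ and $z$. By (1),

$$\sum_e\big[(\nabla_eu)^TJ_e\bar z_e+\bar u_e^TJ_e\nabla_ez\big]=0.$$

Since $J_e$ is skew, this is the symmetry of $\mathcal J$. In particular, $S$ vanishes when either argument is constant.

Every feasible point of (8) can be written as $\mathbf X_{kl}=\hat R_k^TU_k^TU_l\hat R_l$ with $U_k^TU_k=I_3$. Let $u_k^a\in\mathbb R^3$ be the $a$-th row of $U_k$. Expanding $Z_e=H_e+J_e$ gives

$$\sum_e\langle Y_e,\mathbf X_{ij}\rangle=\sum_{e,a}(u_i^a)^TZ_eu_j^a=\sum_e\operatorname{tr}Z_e-\frac12\sum_aS(u^a,u^a).$$

The last sum is nonnegative, and it vanishes only if all $U_k$ are equal. ∎

The symmetry of $\mathcal J$ allows the difference operator to be placed on either argument. It is a discrete form of the div–curl structure used for harmonic maps into spheres [21].

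### B. A kernel on the edges

Differentiating the certificate with respect to the noise multiplies edge quantities by node functions. We need a norm on edge quantities that is stable under this operation. For edges $e=(i,j)$ and $e'=(i',j')$, set

$$\Pi_{ee'}=\sum_\alpha\nabla_eh^\alpha\nabla_{e'}h^\alpha,\qquad P^-_{ee'}=G_{ii'},\qquad P^+_{ee'}=G_{jj'}.$$

Let $P=P^-+P^+$ and $W=\operatorname{diag}(w_e)$, and define

$$\Gamma=\sum_{s\ge0}(4r)^{-s}\,\Pi\circ P^{\circ s}.$$

The geometric series is that of the Drury–Arveson kernel [25]. The matrix $W^{1/2}\Pi W^{1/2}$ is an orthogonal projection, so $\Pi\preceq W^{-1}$. Also, $\Pi_{ee}\le r$ and $P_{ee}\le2r$. Thus the series converges, and Schur's theorem together with $\Gamma\circ P=4r(\Gamma-\Pi)$ gives

$$\Pi\preceq\Gamma\preceq2W^{-1},\qquad\Gamma_{ee}\le2r,\qquad\Gamma\circ P^\pm\preceq4r\Gamma.\tag{10}$$

For a family $A=(A_e)$ of $3\times3$ matrices, put

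$$T(A)=(\Gamma^{1/2}\otimes I_3)\operatorname{diag}(A_e)(\Gamma^{1/2}\otimes I_3).$$

Transposing every $A_e$ transposes $T(A)$. Multiplying every $A_e$ by a fixed matrix $B$ multiplies $T(A)$ by $I\otimes B$ on the same side.

**Lemma 3.1.** Let $u,z\in\mathcal H^3$ and $b\in\mathbb R^3$ have unit norm. Then the following hold.

1. $\big|\sum_e(\nabla_eu)^TA_e\nabla_ez\big|\le\|T(A)\|$.
2. If $\|A_e\|\le w_e$ for all $e$, then $\|T(A)\|\le2$.
3. The map $(\zeta_e)\mapsto T(\sqrt{w_e}\zeta_e)$, with $|\zeta|^2=\sum_e|\zeta_e|^2$, has $v\le\sqrt{12r}$.
4. The map $h\mapsto T(h_iA_e)$ on $\mathcal H$ has $v\le2\sqrt r\|T(A)\|$.
5. $\sum_{\alpha,\beta}\big(\sum_e(\nabla_eu)^TA_eb\,(\nabla_eh^\alpha)h_i^\beta\big)^2\le4r\|T(A)\|^2$.
6. Every linear functional $\ell$ on $\mathcal H$ satisfies $\sum_{\alpha,\beta}\ell(h^\alpha h^\beta)^2\le4r\|\ell\|^2$.

Parts 4 and 5 also hold with $j$ in place of $i$.

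*Proof.* Since $\Pi\preceq\Gamma$, we can write $\nabla u=(\Gamma^{1/2}\otimes I_3)x$ with $|x|\le1$, and likewise for $z$. This proves part 1. It also shows that $y_e=(\nabla_eu)^TA_eb$ satisfies $y^T\Gamma y\le\|T(A)\|^2$. The sum in part 5 equals $y^T(\Pi\circ P^-)y$, which is at most $4r\,y^T\Gamma y$.

Part 2 follows from $\|\Gamma^{1/2}W^{1/2}\|^2\le2$. For part 3, let $g_e$ be the columns of $\Gamma^{1/2}$. Both matrices in the definition of $v$ equal $3\sum_ew_e\Gamma_{ee}\,g_eg_e^T\otimes I_3$, whose norm is at most $12r$.

For part 4, let $B_\alpha=T(h_i^\alpha A_e)$ and $V=\operatorname{diag}(A_e)(\Gamma^{1/2}\otimes I_3)$. Then

$$\sum_\alpha B_\alpha^TB_\alpha=V^T\big((\Gamma\circ P^-)\otimes I_3\big)V\preceq4r\,T(A)^TT(A).$$

Replacing $A_e$ by $A_e^T$ bounds $\sum_\alpha B_\alpha B_\alpha^T$.

For part 6, write $\ell(h)=\sum_ey_e\nabla_eh$ with $y^TW^{-1}y=\|\ell\|^2$. The kernel $\bar P_{ee'}=\sum_\beta\bar h_e^\beta\bar h_{e'}^\beta$ has diagonal at most $r$. By (1), the sum is at most $4y^T(\Pi\circ\bar P)y\le4r\,y^TW^{-1}y$. ∎

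### C. Sensitivity of the certificate

Fix $0<\delta\le1/10$. For a critical point $X$, let

$$\Delta(X,N)=\max\Big\{\max_k\|X_k-I_3\|,\ \|\mathcal J\|,\ \|T(\tilde N)\|\Big\}.$$

Let $\Delta(N)$ be the smaller of $\delta$ and the minimum of $\Delta(X,N)$ over all critical points. Put $\Omega=\{N:\Delta(N)<\delta\}$, and note that $\Delta(0)=0$. Equip the noise space with the norm $(\sum_e|N_e|^2/w_e)^{1/2}$.

**Proposition 3.2.** The set $\Omega$ is open. On $\Omega$, the relaxation is exact, its solution $X$ depends smoothly on $N$, and the block diagonal matrix

$$M=\operatorname{diag}\big(\operatorname{skew}X_1,\dots,\operatorname{skew}X_n,\ \mathcal J,\ T(\tilde N)\big)$$

satisfies $\Delta/2\le\|M\|\le\Delta$ and $v(DM)\le C\sqrt r$. Moreover, $\Delta$ is $C\sqrt r$-Lipschitz on the whole noise space.

*Proof.* Let $X$ be critical with $\Delta(X,N)<\delta$. Since $\|X_iX_j^T-I_3\|\le2\delta$, Lemma 3.1(1) gives

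$$|S(u,z)-\langle u,z\rangle_w|\le5\delta\|u\|_w\|z\|_w.\tag{11}$$

Thus $S\succeq I/2$, and $X$ is the unique solution by Proposition 3.1. The bounds on $\|M\|$ follow by comparing $\sin\psi$ with $2\sin(\psi/2)$.

*1) Derivative of the solution.* Consider the variations $\dot N_e=\sqrt{w_e}\zeta_e$ and $\dot X_k=\theta_kX_k$, with $\theta_k$ skew and $\theta_0=0$. Put $\tilde\zeta_e=X_i\zeta_eX_j^T$. Then $\dot Z_e=\sqrt{w_e}\tilde\zeta_e+\theta_iZ_e-Z_e\theta_j$, whose skew part is

$$\dot J_e=\sqrt{w_e}\operatorname{skew}\tilde\zeta_e+[\bar\theta_e,J_e]-\tfrac12\{\nabla_e\theta,H_e\}.\tag{12}$$

Pair (12) with $\nabla_e\varphi$, for a skew-valued $\varphi$ with $\varphi_0=0$. The linearization of (9) becomes

$$\sum_{a=1}^3S(\varphi^a,\theta^a)=\sum_e\sqrt{w_e}\langle\nabla_e\varphi,\tilde\zeta_e\rangle,\tag{13}$$

where the superscript $a$ selects a row. The left side is positive definite. The implicit function theorem therefore gives openness and smoothness. Taking $\varphi=\theta$ gives

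$$\|\theta\|_w\le2|\zeta|.\tag{14}$$

By (2), $|\dot X_k|\le2\sqrt r|\zeta|$. This bounds the first $n$ blocks of $DM$, since each has a fixed size.

*2) The block $T(\tilde N)$.* The derivative of $\tilde N_e$ is $\sqrt{w_e}\tilde\zeta_e+\theta_i\tilde N_e-\tilde N_e\theta_j$. Apply Lemma 3.1(3) to the first term. For the other two, expand $\theta$ in an orthonormal basis of skew matrices and use Lemma 3.1(4) and (14). This gives $v\le C\sqrt r$.

*3) The block $\mathcal J$.* The operator $\dot{\mathcal J}$ is symmetric by Proposition 3.1. It therefore suffices to show that, for every unit $u\in\mathcal H^3$, the map $\zeta\mapsto\dot{\mathcal J}(u,\cdot)$ has Hilbert–Schmidt norm at most $C\sqrt r$. We test the second argument on the basis $h^\beta b$, where $b$ is a coordinate vector.

The first term of (12) has squared Hilbert–Schmidt norm at most

$$3\sum_ew_e|\nabla_eu|^2\sum_\beta(\bar h_e^\beta)^2\le3r.$$

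For the other terms, (14) allows us to sum over an orthonormal basis of $\theta$ instead, at the cost of a factor four. Take $\theta=h^\alpha B$, where $B$ is one of three orthonormal skew matrices. By (1), the corresponding entry is

$$\begin{aligned}&\mathcal J(B^Tu,h^\alpha h^\beta b)-\mathcal J(u,h^\alpha h^\beta Bb)\\&\quad-\frac14\sum_e(\nabla_eu)^T[B,J_e]b\,\nabla_eh^\alpha\nabla_eh^\beta-\frac12\sum_e(\nabla_eu)^T\{B,H_e\}b\,(\nabla_eh^\alpha)\bar h_e^\beta .\end{aligned}$$

By Lemma 3.1(6), the squares of each of the first two terms sum over $\alpha,\beta$ to at most $4r\|\mathcal J\|^2$. By Lemma 3.1(2), $\|T(Z)\|\le2+\delta$, and the same bound holds for $T(H)$ and $T(J)$. Both $\nabla_eh^\beta$ and $\bar h_e^\beta$ are fixed linear combinations of $h_i^\beta$ and $h_j^\beta$. Hence Lemma 3.1(5) bounds the sum of squares of each of the last two terms by $Cr$. This proves $v(DM)\le C\sqrt r$.

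*4) The function $\Delta$.* The preceding bounds make $\Delta$ locally $C\sqrt r$-Lipschitz on $\Omega$. By compactness of $SO(3)^n$, the set $\{\Delta\le\delta'\}$ is closed for each $\delta'<\delta$. Hence $\Delta$ tends to $\delta$ at the boundary of $\Omega$. It equals $\delta$ outside $\Omega$, so the Lipschitz bound holds along every segment. ∎

## IV. Exactness and Accuracy on General Networks

### A. Exactness of the relaxation

It remains to show that the noise lies in $\Omega$. We increase the noise gradually and show that $\mathbb E\Delta$ cannot cross a fixed level. Continuity arguments of this kind are familiar from the lace expansion [26].

**Theorem 4.1.** There is an absolute constant $C_0$ with the following property. Suppose that Assumption 2.1 holds on a connected graph and that

$$C_0K\sqrt r\,(\log2n)^{1/\gamma}\le\delta\le\frac1{10}.\tag{15}$$

Then, for any true attitudes, with probability at least

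$$1-C\exp\Big[-c\Big(\frac{\delta}{K\sqrt r}\Big)^\gamma\Big],$$

the relaxation (8) is exact and its solution satisfies $\max_k\|\hat R_k-R_k\|\le\delta$.

*Proof.* Let $\xi=(\xi_e)$. The map $\xi\mapsto N$ is $K$-Lipschitz, so $\Delta$ is a $CK\sqrt r$-Lipschitz function of $\xi$. Let $\chi$ be the function of $\Delta$ that equals one on $[0,\delta/2]$, vanishes on $[3\delta/4,\delta]$, and is linear in between. Products with $\chi$ are extended by zero outside $\Omega$.

The matrix $F=\chi M$ has size at most $9n^2$ and is Lipschitz in $\xi$. Since $\|M\|\le\delta$, the product rule gives, almost everywhere,

$$|\operatorname{grad}\chi|\le CK\sqrt r/\delta,\qquad v(DF)\le CK\sqrt r.\tag{16}$$

*1) The mean of $F$.* Conjugating all $N_e$ by one rotation conjugates $X_k$, $J_e$ and $\tilde N_e$, and leaves $\chi$ unchanged. The means of $\chi X_k$, $\chi J_e$ and $\chi\tilde N_e$ therefore commute with $SO(3)$, and are multiples of $I_3$. Hence

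$$\mathbb E[\chi\operatorname{skew}X_k]=0,\qquad\mathbb E[\chi\mathcal J]=0,\qquad\mathbb E[\chi\tilde N_e]=\mu_eI_3,\tag{17}$$

where $3\mu_e=\mathbb E\langle N_e,\chi X_i^TX_j\rangle$.

To bound $\mu_e$, vary only the noise on $e$. Equation (13) gives $\frac12\|\theta\|_w^2\le\sqrt{w_e}|\nabla_e\theta||\zeta_e|$, while $|\nabla_e\theta|\le\sqrt r\|\theta\|_w$ by (2). Thus the derivative of $X_i^TX_j$ has norm

$$|\nabla_e\theta|\le2r\sqrt{w_e}\,|\zeta_e|.$$

Since $\mathbb EN_e=0$, we may subtract from $\chi X_i^TX_j$ its conditional mean given all the other noises. Apply the Cauchy–Schwarz inequality, and then (3) in the variable $\xi_e$ to both factors. We obtain

$$|\mu_e|\le CK\sqrt{w_e}\,\big(Kr\sqrt{w_e}+a_e\big),\qquad a_e^2=\mathbb E|\operatorname{grad}_{\xi_e}\chi|^2.$$

By (16), $\sum_ea_e^2\le CK^2r/\delta^2$. Split $\mu_e$ according to the two terms and apply Lemma 3.1(2) and (3). For $C_0$ large,

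$$\|\mathbb EF\|\le CK^2r/\delta\le\delta/16.$$

Lemma 2.1 and (15) now give

$$\mathbb P(\|F\|\ge\delta/8)\le Cn^2\exp\big[-c(\delta/(K\sqrt r))^\gamma\big]<\tfrac12.\tag{18}$$

*2) Continuity in the noise level.* For $0\le t\le1$, the noise $tN$ satisfies Assumption 2.1 with the same constants, so (18) holds for it. The function $t\mapsto\mathbb E\Delta(tN)$ is continuous and vanishes at zero.

Suppose that it equals $\delta/3$ at some $t$. By (3), $\operatorname{Var}\Delta(tN)\le CK^2r$. For $C_0$ large, Chebyshev's inequality places $\Delta(tN)$ in $[\delta/4,\delta/2]$ with probability at least $1/2$. On that event, $\chi=1$ and $\|F\|\ge\Delta/2\ge\delta/8$. This contradicts (18).

Therefore $\mathbb E\Delta(N)<\delta/3$, and Lemma 2.1 with $p=1$ gives

$$\mathbb P(\Delta\ge\delta/2)\le C\exp\big[-c(\delta/(K\sqrt r))^\gamma\big].\tag{19}$$

Proposition 3.2 completes the proof. ∎

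**Remark 4.1.** The matrix size enters this proof only through constants. Theorem 4.1 thus holds on $SO(d)$ for each $d\ge2$, with constants depending on $d$, if the noise laws are invariant under conjugation by $O(d)$.

### B. Agreement with the linearized estimator

From now on, $\hat R$ denotes any $SO(3)$-valued estimator that returns the solution of (8) whenever the relaxation is exact. Its error and the error of the linearized least-squares estimator are

$$\vartheta_k=\log(\hat R_kR_k^T)^\vee,\qquad\vartheta_k^{\rm lin}=\sum_e(\nabla_eG_{k\cdot})(\operatorname{skew}N_e)^\vee.$$

Define

$$\delta_k=K\sqrt r\,\big[\log(2n+1/r_k)\big]^{1/\gamma}.$$

**Theorem 4.2.** Under Assumption 2.1, if $\delta_k\le c$, then for any true attitudes,

$$\mathbb E|\vartheta_k-\vartheta_k^{\rm lin}|^2\le CK^2\delta_k^2\,r_k.$$

*Proof.* Take $\delta$ to be a sufficiently large absolute multiple of $\delta_k$. Then (15) holds, and (19) gives

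$$p_0:=\mathbb P(\Delta\ge\delta/2)\le Cr_k^2\le C\delta^2r_k.$$

The vector $g=\chi(\operatorname{skew}X_k)^\vee-\vartheta_k^{\rm lin}$ has zero mean by (17). We bound its derivative.

Let $\theta'$ be the variation of $(\vartheta^{\rm lin})^\wedge$ in the direction $\zeta$. By (2), it solves

$$\langle\varphi,\theta'\rangle_w=\sum_e\sqrt{w_e}\langle\nabla_e\varphi,\zeta_e\rangle,$$

so $\|\theta'\|_w\le|\zeta|$. On $\Omega$ we have $|\tilde\zeta-\zeta|\le2\delta|\zeta|$. Comparing with (13), and using (11) and (14), gives $\|\theta-\theta'\|_w\le12\delta|\zeta|$. By (2),

$$|\operatorname{skew}(\theta_kX_k)-\theta_k'|\le14\delta\sqrt{r_k}\,|\zeta|.$$

Hence $g$ has derivative at most $CK\delta\sqrt{r_k}$ in $\xi$ where $\Delta<\delta/2$. Elsewhere, its derivative is at most $CK\sqrt r\le C$ by (16). Thus (3) gives

$$\mathbb E|g|^2\le CK^2\delta^2r_k+Cp_0.$$

Similarly, $\mathbb E|\vartheta_k^{\rm lin}|^2\le CK^2r_k$. Finally, the difference between $\vartheta_k$ and $g+\vartheta_k^{\rm lin}$ is at most $\delta^2|g+\vartheta_k^{\rm lin}|$ where $\Delta<\delta/2$, and it is bounded elsewhere. Combining these estimates proves the theorem. ∎

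### C. Comparisons and discussions

Table I specializes Theorem 4.1 to model (b) with $w_e=\sigma^{-2}$, using the resistance estimates in [27]. The last column is the order of the residual angles allowed by the general criterion of [10], where $d_{\max}$ is the largest degree.

**Table I. Orders of the admissible noise**

| Graph | $r$ | $\sigma$ in Theorem 4.1 | $\lambda_2/d_{\max}$ |
|---|---|---|---|
| Complete | $\sigma^2/n$ | $(n/\log n)^{1/2}$ | $1$ |
| Cubic grid | $\sigma^2$ | $(\log n)^{-1/2}$ | $n^{-2/3}$ |
| Square grid | $\sigma^2\log n$ | $(\log n)^{-1}$ | $n^{-1}$ |

The first row recovers the order obtained in [13], [14]. For matrix Fisher noise, our bound on $\sigma$ is smaller by a factor $\sqrt{\log n}$, and we do not claim that this loss is necessary. For Gaussian noise, no condition depending only on $r$ and $n$ can have a better order.

**Proposition 4.1.** Consider model (b) on a star with center $0$, $n\ge2$ leaves, and equal weights $w\ge1$. If $r\log n\ge C$, the relaxation is exact with probability at most $e^{-\sqrt n}$.

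*Proof.* We may take all true attitudes to be $I_3$. The event $|Y_e-w\operatorname{diag}(1,1,-1)|<w$ implies $\det Y_e<0$, and has probability at least $e^{-C'w}$ for an absolute constant $C'$. Since $r=2/w$, this is at least $n^{-1/2}$ when $C$ is large. If the event occurs on any edge, the orthogonal polar factors of the measurements give a feasible point of (8) with a larger value than any choice of rotations. The edges are independent, and the claim follows. ∎

## V. The Estimator as a Bayesian Filter

### A. Comparison with the exact posterior

Suppose that every edge follows model (a) or (b), and that $R_1,\dots,R_n$ are a priori independent and uniform. Let $\pi_k$ be the exact posterior density of $R_k$. The following lemma is a van Trees inequality [28] in which the remainder is retained. It needs no smallness condition.

**Lemma 5.1.** Let $R_k^*$ be any estimator of $R_k$, with mean squared angular error $m$. Then $m\ge3r_k/(1+2r_k)$, and

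$$\mathbb E\,d_{TV}\Big(\pi_k,\mathcal M\Big(\frac{R_k^*}{2r_k}\Big)\Big)^2\le C\Big[\frac{(1+2r_k)m}{r_k}-3\Big].$$

*Proof.* Let $h=G_{k\cdot}/r_k$, so that $h_0=0$ and $h_k=1$. The flow $R_l\mapsto\exp(th_la^\wedge)R_l$ preserves the prior. Along this flow, the derivative of the log-likelihood at the true attitudes is

$$-\frac12\sum_e\nabla_eh\operatorname{tr}(a^\wedge N_e)=a\cdot\vartheta_k^{\rm lin}/r_k.$$

Integrating out the other attitudes shows that

$$\operatorname{grad}\log\pi_k(R_k)=\mathbb E[\vartheta_k^{\rm lin}\mid R_k,Y]/r_k.$$

By (6), $\operatorname{Cov}\vartheta_k^{\rm lin}=r_kI_3$. Hence $\mathbb E|\operatorname{grad}\log\pi_k|^2\le3/r_k$.

Let $\nu$ be the density of $\mathcal M(R_k^*/(2r_k))$, and define $\phi$ and $\psi$ as in (4) with center $R_k^*$. Then $\operatorname{grad}\log\nu=-\phi/r_k$. Integration by parts, $\operatorname{div}\phi\ge3-\psi^2$ and $|\phi|\le\psi$ give

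$$0\le\mathbb E\Big|\operatorname{grad}\log\frac{\pi_k}{\nu}\Big|^2\le\frac3{r_k}-\frac{2(3-m)}{r_k}+\frac m{r_k^2}=\frac1{r_k}\Big[\frac{(1+2r_k)m}{r_k}-3\Big].$$

This proves the lower bound. Lemma 2.2, applied to $\sqrt{\pi_k/\nu}$, gives

$$d_{TV}(\pi_k,\nu)^2\le1-\Big(\int\sqrt{\pi_k\nu}\Big)^2\le Cr_k\int\pi_k\Big|\operatorname{grad}\log\frac{\pi_k}\nu\Big|^2.$$

Taking expectations completes the proof. ∎

**Theorem 5.1.** Suppose that every edge follows model (a) or (b), that the prior is uniform, and that $\delta_k\le c$. Then

$$\frac{3r_k}{1+2r_k}\le\inf_{R_k^*}\mathbb E\operatorname{dist}(R_k^*,R_k)^2\le\mathbb E|\vartheta_k|^2\le3r_k(1+C\delta_k),$$

where the infimum is over all estimators. Moreover,

$$\mathbb E\,d_{TV}\Big(\pi_k,\mathcal M\Big(\frac{\hat R_k}{2r_k}\Big)\Big)^2\le C\delta_k.$$

*Proof.* Here $K$ is an absolute constant and $\mathbb E|\vartheta_k^{\rm lin}|^2=3r_k$. The upper bound follows from Theorem 4.2 and the triangle inequality in $L^2$. The other bounds follow from Lemma 5.1 and $r_k\le C\delta_k^2$. ∎

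The lower bound applies to every pair of nodes. Small resistance is therefore necessary for any method to estimate all relative attitudes accurately. Up to logarithms, it is also sufficient for the relaxation to do so with asymptotically optimal risk.

### B. A cooperative filter

Consider $b$ bodies, and assign a node to each body at each time step. A gyro increment joins consecutive nodes of one body. Let $Q_t$ be the diagonal matrix of the inverse weights of the gyro edges ending at time $t$. Relative measurements at time $t$ join different bodies, and absolute measurements join a body to node $0$. Let $L_t$ be the weighted Laplacian of these measurement edges, with the row and column of node $0$ removed. Starting from $\Lambda_1=L_1$, define

$$\Lambda_t=\Lambda_{t-1}-\Lambda_{t-1}(Q_t^{-1}+\Lambda_{t-1})^{-1}\Lambda_{t-1}+L_t.\tag{20}$$

The propagation in (20) has the information form used in [5].

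Minimizing $\|h\|_w^2$ successively over the earlier time steps shows that $\Lambda_t$ is the Schur complement of the grounded Laplacian onto the nodes at time $t$. Hence $p_{t,a}=(\Lambda_t^{-1})_{aa}$ is the resistance between node $0$ and body $a$ at time $t$, in the graph of the whole history.

**Algorithm 1.** Choose a window length $\ell$. At each time $t\ge\ell$ for which the graph of the last $\ell$ steps, including node $0$, is connected:

1. Obtain $p_{t,a}$ from the running recursion (20).
2. Solve (8) on the window graph and read off the current attitudes $\hat R_{t,a}$. If the relaxation is not exact, return any rotations.
3. Report $\mathcal M(\hat R_{t,a}/(2p_{t,a}))$ for body $a$.

**Theorem 5.2.** Suppose that the schedule is deterministic, that all edges, including the gyro edges, follow model (a) or (b), and that the prior is uniform. Let $r'$ be the largest resistance of the window graph, and let $p'_{t,a}$ be obtained by restarting (20) at the beginning of the window. Assume that

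$$\varepsilon=\sqrt{r'}\log(2b\ell+1/p'_{t,a})\le c,\qquad p'_{t,a}\le(1+\eta)p_{t,a},\quad0\le\eta\le1.$$

Then the mean squared angular error of $\hat R_{t,a}$ is at most $1+C(\varepsilon+\eta)$ times that of the optimal filter using the whole history. The expected squared total variation distance between the reported MFD and the exact filtering distribution of body $a$ is at most $C(\varepsilon+\eta)$.

*Proof.* Theorem 5.1 on the window graph bounds the error by $3p_{t,a}(1+\eta)(1+C\varepsilon)$. Apply Lemma 5.1 on the graph of the whole history, noting that $p_{t,a}\le p'_{t,a}\le r'\le C\varepsilon^2$. ∎

The constants do not depend on $t$, the number of bodies, or the schedule. Both hypotheses concern only the linearized model, and the filter needs no initial attitude estimate.

## VI. Conclusion

This paper examined attitude estimation on networks with a global Wahba-type mean and a linearized uncertainty. For independent isotropic noise, the largest effective resistance controls both computation and accuracy. When it is small up to logarithmic factors, the semidefinite relaxation is exact with high probability. For matrix Fisher or additive Gaussian noise and a uniform prior, the resulting estimates then nearly attain the Bayes risk, and the marginal posteriors are close to MFDs whose concentrations come from the linear model. Isotropy is used to remove the mean of the residual flow in (17). Anisotropic sensors would require a separate bound on that mean, which remains open.

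## Appendix A

We prove Lemma 2.2 by separating radial and angular variables, as in [29]. Take $\hat R=I_3$ and put $a=(1+\kappa)^{-1/2}$. The rotation axis $x$ is uniform on the sphere and independent of the angle $\psi\in[0,\pi]$. The angle has density

$$f(\psi)\propto\sin^2(\psi/2)\,e^{-4\kappa\sin^2(\psi/2)}.$$

Since $\psi/\pi\le\sin(\psi/2)\le\psi/2$, direct integration gives $\mathbb E\psi^2\le Ca^2$.

For $0\le y\le\pi-\psi$, we have

$$\sin^2\frac{\psi+y}2-\sin^2\frac\psi2=\sin\Big(\psi+\frac y2\Big)\sin\frac y2\ge\frac{y^2}{\pi^2},\qquad\frac{\sin((\psi+y)/2)}{\sin(\psi/2)}\le1+\frac y\psi.$$

Hence, for $\psi\ge a$,

$$\int_\psi^\pi f\le f(\psi)\int_0^\pi(1+y/a)^2e^{-4\kappa y^2/\pi^2}dy\le Caf(\psi).$$

For $\psi\le a$, we have $\int_0^\psi f\le\psi e^{\kappa\psi^2}f(\psi)\le Caf(\psi)$. The Cheeger constant of $f$ is thus at least $c/a$, and Cheeger's inequality bounds its Poincaré constant by $Ca^2$.

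The metric in these coordinates is $d\psi^2+4\sin^2(\psi/2)|dx|^2$. Decompose

$$\operatorname{Var}g=\mathbb E_x\operatorname{Var}_\psi g+\operatorname{Var}_x\mathbb E_\psi g.$$

The first term is at most $Ca^2\mathbb E|\operatorname{grad}g|^2$. By the Poincaré inequality on the sphere and the Cauchy–Schwarz inequality, the second is at most $\frac12\mathbb E\psi^2\,\mathbb E|\operatorname{grad}g|^2$. This proves the lemma. ∎
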